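# The Step-Size Threshold of Wasserstein Proximal Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Wasserstein Proximal Policy Gradient (WPPG) for reinforcement learning with discount $\gamma$ and entropy temperature $\tau$. Zhu, Zhang, Gao and Li proved that an averaged value gap decays like $\gamma^k$, provided that every iterate satisfies Talagrand's transport inequality. We show that it suffices for the optimal policy to satisfy this inequality, with a constant $\lambda_\star$. Every step size $\eta>1/((1-\gamma)\tau\lambda_\star)$ then gives global linear convergence in the sup norm. For $\gamma>1/2$ this threshold is exact: below it, two-state problems can require a number of iterations exponential in the initial gap. We also remove the factor $1/(1-\gamma)$ from the $\log(1/\varepsilon)$ term of the iteration complexity, both under the new hypothesis and under the original hypothesis and step size. Further results cover small step sizes and inexact critics.

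## 1 Introduction

Policy gradient methods are a standard tool for reinforcement learning (RL) with continuous actions. Their behavior depends on how a change of policy is measured. The Kullback–Leibler (KL) divergence leads to natural policy gradient and policy mirror descent, which converge linearly under entropy regularization (Cen et al., 2022; Lan, 2023). The Wasserstein distance leads to methods that move actions instead of reweighting them (Zhang et al., 2018; Pfau et al., 2025).

Zhu et al. (2026a) introduced WPPG and proved its global convergence. Their main theorem assumes that all iterates satisfy the transport inequality $T_2(\lambda)$ and takes the step size $\eta=1/(\gamma\lambda\tau)$. It shows that the value gap plus a squared Wasserstein distance, averaged under the stationary law of the optimal policy, falls below $\varepsilon$ in $O\big(\frac1{1-\gamma}\log\frac1\varepsilon\big)$ iterations.

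The hypothesis concerns the whole trajectory, and the constant $\lambda$ that they verify is exponentially small in $1/(\tau(1-\gamma))$. The certified step size is therefore exponentially large, even when the optimal policy is well conditioned. We ask which step sizes are really needed, and whether the rate $\gamma$ can be improved.

Let $M_0$ be the initial sup-norm value gap divided by $\tau$, and let $H_0=\min\{1/(1-\gamma),\,1+M_0\}$. We prove the following.

- **A hypothesis on the optimal policy alone.** If the optimal policy satisfies $T_2(\lambda_\star)$ and $\eta\tau\lambda_\star>H_0$, then WPPG converges linearly in the sup norm. The action space may be any complete separable metric space, and no smoothness is required (Theorem 1).

- **A faster rate.** If $\eta\tau\lambda_\star\ge 2H_0$, or if the trajectory hypothesis holds with $\eta\tau\lambda\ge2$, the iteration complexity is
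$$O\Big(1+\frac{\log(1+(1-\gamma)M_0)}{1-\gamma}+\log\frac\tau\varepsilon\Big).\tag{1}$$
The middle term never exceeds $M_0$. The accuracy term is also free of $\gamma$ at the original step size $1/(\gamma\lambda\tau)$ (Theorem 1).

- **An exact threshold.** For $\gamma>1/2$, any fixed value of $\eta\tau\lambda_\star$ below $1/(1-\gamma)$ can force $e^{\Omega(M_0)}$ iterations (Theorem 4). On compact convex action sets, $e^{O(M_0)}$ iterations suffice to reach the linear phase when the step size is any fixed multiple of the inverse log-Sobolev scale (Theorem 2).

### 1.1 Related Works

**On Wasserstein policy update.** The proximal step is a policy version of the scheme of Jordan et al. (1998), brought to RL by Zhang et al. (2018). Song et al. (2023) treat finite action sets with growing step sizes. Zhu et al. (2026a) also propose a splitting implementation for implicit policies. Like their convergence theorems, ours concern the proximal update itself.

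**On convergence analysis.** The closest later work is Zhu et al. (2026b), on the Wasserstein gradient flow and its explicit Langevin discretization. Their global sup-norm rates involve the factor $1-\gamma$ and a log-Sobolev constant valid along the trajectory. Near the optimum, they remove that factor and use the constant of the optimal policy. For the proximal update we obtain global bounds of this kind, and we show when the optimal policy fails to control the dynamics. Šiška and Zhang (2026) analyze the flow on finite state spaces under regularity and coverage assumptions.

Wasserstein proximal steps outside RL are known to contract under log-Sobolev inequalities (Lascu et al., 2024; Dugar and Liang, 2026). We use that mechanism in Theorem 2. The limit $\eta=\infty$ is soft policy iteration, which converges locally at a quadratic rate (Cen et al., 2022; Liu et al., 2024). Our subject is finite $\eta$.

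## 2 Preliminaries

### 2.1 Reinforcement Learning

We consider a Markov decision process (MDP) with a standard Borel state space $\mathcal S$, a complete separable metric action space $\mathcal A$, a transition kernel $P$, a Borel reward $r$ and a discount $\gamma\in(0,1)$. A policy $\pi$ is a Borel kernel from $\mathcal S$ to $\mathcal A$. We write
$$\langle g,q\rangle=\int g\,dq,\qquad Pv(s,a)=\int v\,dP(\cdot|s,a),\qquad P^\pi v(s)=\langle Pv(s,\cdot),\pi(\cdot|s)\rangle .$$
A relation in which the state is omitted holds at every state. The set $\mathcal P_2(\mathcal A)$ consists of the laws with finite second moment, and $W_2$ is the 2-Wasserstein distance.

### 2.2 Entropy Regularization

Fix $\tau>0$ and a reference law $\mathfrak m\in\mathcal P_2(\mathcal A)$. When $\sup_s\mathrm{KL}(\pi\|\mathfrak m)<\infty$, the soft value functions are the bounded solutions of
$$V^\pi=\langle Q^\pi,\pi\rangle-\tau\,\mathrm{KL}(\pi\|\mathfrak m),\qquad Q^\pi=r+\gamma PV^\pi .$$
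A uniform $\mathfrak m$ on a compact subset of $\mathbb R^d$ gives the model of Zhu et al. (2026a), up to a constant that affects neither iterates nor gaps. A Gaussian $\mathfrak m$ gives a quadratic action penalty on $\mathbb R^d$.

The optimal value and policy satisfy
$$V^\star=\tau\log\langle e^{Q^\star/\tau},\mathfrak m\rangle,\qquad Q^\star=r+\gamma PV^\star,\qquad \pi^\star=e^{(Q^\star-V^\star)/\tau}\,\mathfrak m .$$
Hence $\langle Q^\star,q\rangle-\tau\mathrm{KL}(q\|\mathfrak m)=V^\star-\tau\mathrm{KL}(q\|\pi^\star)$ for every law $q$. Taking $q=\pi$ gives the standard identity (see Zhu et al., 2026b, Lemma 1)
$$(\mathrm{Id}-\gamma P^\pi)(V^\star-V^\pi)=\tau\,\mathrm{KL}(\pi\|\pi^\star).\tag{2}$$

### 2.3 Wasserstein Proximal Policy Gradient

With step size $\eta>0$, the update at each state is
$$\pi_{k+1}=\operatorname*{argmax}_q\Big\{\langle Q^{\pi_k},q\rangle-\tau\,\mathrm{KL}(q\|\mathfrak m)-\frac1{2\eta}W_2^2(q,\pi_k)\Big\}.\tag{WPPG}$$
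We track the normalized gap, its supremum and an effective horizon:
$$E_k=\frac{V^\star-V^{\pi_k}}\tau\ge0,\qquad M_k=\|E_k\|_\infty,\qquad H_k=\min\Big\{\frac1{1-\gamma},\,1+M_k\Big\}.$$

## 3 Convergence Analysis

We treat exact critics in Section 3.1, inexact critics in Section 3.2 and lower bounds in Section 3.3. Throughout, $0<\varepsilon\le\tau$, and the constants in $O(\cdot)$ are absolute.

### 3.1 Exact Q-function

**Assumption 1 (Boundedness).** The reward is bounded, $\pi_0(\cdot|s)\in\mathcal P_2(\mathcal A)$ for all $s$, and $\sup_s\mathrm{KL}(\pi_0\|\mathfrak m)<\infty$.

**Definition 1.** A law $\mu$ satisfies $T_2(\lambda)$ if $W_2^2(q,\mu)\le\frac2\lambda\mathrm{KL}(q\|\mu)$ for every law $q$.

Our hypothesis is the following.

**Assumption 2 ($T_2$ at the optimum).** For all $s$, $\pi^\star(\cdot|s)$ satisfies $T_2(\lambda_\star)$.

We also consider the hypothesis of Zhu et al. (2026a).

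**Assumption 3 ($T_2$ along the trajectory).** For all $k\ge1$ and all $s$, $\pi_k(\cdot|s)$ satisfies $T_2(\lambda)$.

**Theorem 1.** Under Assumption 1, the iterates of (WPPG) are well defined and $E_{k+1}\le E_k$. Moreover:

**(a)** Under Assumption 2, with $h=\eta\tau\lambda_\star$,
$$M_{k+1}\le\Big[1-\big(H_k^{-1/2}-h^{-1/2}\big)_+^2\Big]M_k .$$
Since $H_k\le H_0\le 1/(1-\gamma)$, convergence is linear whenever $h>H_0$.

**(b)** Under Assumption 3, with $h=\eta\tau\lambda>1$,
$$M_{k+1}\le\Big[1-\frac{(1-h^{-1/2})^2}{H_k}\Big]M_k ,$$
and Assumption 2 holds with $\lambda_\star=\lambda$.

**(c)** Under Assumption 3, with $\eta\ge1/(\gamma\lambda\tau)$,
$$M_{k_0+j}\le\frac1{12}\Big(\frac{17}{18}\Big)^j\quad(j\ge0),\qquad k_0=\Big\lceil\frac{2\log(1+24M_0)}{1-\gamma}\Big\rceil .$$

Consequently, if $h\ge2H_0$ in (a) or $h\ge2$ in (b), the number of iterations needed for $\|V^\star-V^{\pi_k}\|_\infty\le\varepsilon$ is bounded by (1).

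*Proof sketch.* We start from the proximal inequality used by Zhu et al. (2026a), with $\pi^\star$ as competitor. It contains the term $\gamma P^{\pi^\star}E_k$ and the favorable term $-\mathrm{KL}(\pi^\star\|\pi_{k+1})$. They apply $T_2$ for $\pi_{k+1}$ to the second term and average the first under a stationary law, which produces the factor $\gamma$.

We use the second term to change measure from $\pi^\star$ to $\pi_{k+1}$ in the first. This bounds $(\mathrm{Id}-\gamma P^{\pi_{k+1}})(e^{E_k}-1)$ in terms of the one-step improvement and $W_2^2(\pi_{k+1},\pi^\star)$. Assumption 2 bounds that distance by $\mathrm{KL}(\pi_{k+1}\|\pi^\star)$. The operator $(\mathrm{Id}-\gamma P^{\pi_{k+1}})^{-1}$ sends the improvement exactly to $E_k-E_{k+1}$ and this divergence exactly to $E_{k+1}$, so its norm $1/(1-\gamma)$ never enters. The outcome is
$$\sqrt{M_k/H_k}\le\sqrt{M_k-M_{k+1}}+\sqrt{M_{k+1}/h}.\tag{3}$$
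Appendix A.2 gives the full proof.

**Remark 1 (Comparison of conclusions).** By (2) and Assumption 2, $\frac{\lambda_\star}2W_2^2(\pi_k,\pi^\star)\le\mathrm{KL}(\pi_k\|\pi^\star)\le M_k$ at every state. The quantity bounded by Zhu et al. (2026a, Theorem 1) is therefore at most $2\tau M_k$, under any state distribution. Part (c) uses their hypothesis and step size. After the burn-in $k_0$, it contracts at a rate that does not deteriorate as $\gamma\to1$. Our initial error is also measured in the sup norm. For $\pi_0=\mathfrak m$ it satisfies $(1-\gamma)M_0\le(\sup r-\inf r)/\tau$.

**Remark 2 (Comparison of step sizes).** By (b), their hypotheses imply Assumption 2, and $\lambda_\star$ can be much larger than the constant they verify. Let $\mathfrak m$ be uniform on a convex body and let $Q^\star(s,\cdot)$ be $\mu$-strongly concave. Then $\lambda_\star=\mu/\tau$ is admissible (Otto and Villani, 2000). So (1) holds with $\eta=2/((1-\gamma)\mu)$, which has no explicit dependence on temperature or dimension. The intermediate functions $Q^{\pi_k}$ need not be concave.

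We next allow arbitrarily small steps. A law $\mu$ satisfies the log-Sobolev inequality $\mathrm{LSI}(\alpha)$ if $\mathrm{KL}(q\|\mu)\le\frac1{2\alpha}\int|\nabla\log\frac{dq}{d\mu}|^2dq$ whenever $\log\frac{dq}{d\mu}$ is Lipschitz. A law proportional to $e^g\mu$ then satisfies $\mathrm{LSI}(\alpha e^{-(\sup g-\inf g)})$ (Holley and Stroock, 1987).

**Theorem 2.** Suppose Assumption 1 holds and $\mathfrak m$ is uniform on a convex body $\mathcal A\subset\mathbb R^d$. Let $\eta>0$. If the law proportional to $e^{Q^{\pi_k}/\tau}\mathfrak m$ satisfies $\mathrm{LSI}(\alpha_k)$ at every state, then
$$M_{k+1}\le\Big[1-\frac{2}{3H_k}\cdot\frac{\eta\tau\alpha_k}{2+\eta\tau\alpha_k}\Big]M_k .$$
If $\pi^\star$ satisfies $\mathrm{LSI}(\alpha_\star)$ at every state and $h=\eta\tau\alpha_\star$, the iteration complexity is
$$O\Big(1+M_0+\frac{e^{M_0}}h+\Big(1+\frac1h\Big)\log\frac\tau\varepsilon\Big).$$

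Such an $\alpha_\star>0$ always exists, because the uniform law on a convex body satisfies a log-Sobolev inequality and $Q^\star$ is bounded. On these action sets, WPPG thus converges linearly for every step size.

### 3.2 Inexact Q-function

Now replace $Q^{\pi_k}$ in (WPPG) by a Borel function $\widehat Q_k$.

**Theorem 3.** Suppose Assumption 1 holds and $\|\widehat Q_k-Q^{\pi_k}\|_\infty\le\epsilon$ for all $k$, where $\epsilon^2\le(1-\gamma)\tau^2/32$. Suppose also that Assumption 2 holds with $\eta\tau\lambda_\star\ge16H_0$, or that Assumption 3 holds with $\eta\tau\lambda\ge8$. Put $k_1=\lceil\frac{48}{1-\gamma}\log(1+(1-\gamma)M_0)\rceil$. Then for all $j\ge0$,
$$\|V^\star-V^{\pi_{k_1+j}}\|_\infty\le\tau\Big(\frac{15}{16}\Big)^j+\frac{16\,\epsilon^2}{(1-\gamma)\tau}.$$

The proof is in Appendix A.3. The error floor is quadratic in $\epsilon$, does not depend on $\eta$, and needs no control of action gradients. The error model differs from that of Zhu et al. (2026a, Theorem 2), who bound the bias and the mean-square gradient error.

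### 3.3 Lower Bounds

**Theorem 4.** Fix $\tau>0$. In each case below there are a finite-state MDP with a compact interval of actions and an initial policy with normalized gap $M_0$. They satisfy Assumptions 1 and 2 and have the stated property.

**(a)** Let $\gamma>1/2$ and $0<h<1/(1-\gamma)$. There is $c=c(\gamma,h)>0$ such that, for every sufficiently large $M_0$, some two-state instance satisfies
$$M_k\ge M_0/2\quad\text{for all }k\le e^{cM_0},\ \text{ whenever }\eta\tau\lambda_\star\le h .$$

**(b)** Let $\gamma\ge0.9$ and $M_0\ge30$. Some two-state instance satisfies
$$M_k\ge M_0/2\quad\text{for all }k\le e^{M_0/5},\ \text{ whenever }\eta\tau\lambda_\star\le H_0/50 .$$

**(c)** Let $\gamma\in(0,1)$ and $M_0\ge1$. On some instance, for every $\eta>0$, reaching $M_k\le1$ requires
$$k\ge\frac1{\log(1/\gamma)}\log\Big(1+\frac{(1-\gamma)M_0}{2+\log M_0}\Big)-\frac32 .$$

The proof is in Appendix A.4. Theorems 1(a) and 4(a) locate the threshold exactly. If $\eta\tau\lambda_\star$ is fixed above $1/(1-\gamma)$, the time to halve the gap is bounded independently of $M_0$. If it is fixed below, that time can be exponential in $M_0$. Part (b) shows that the finer threshold $H_0$ is correct within a constant factor. Part (c) shows that, for $\gamma\ge1/2$, the burn-in term of (1) is necessary up to replacing $M_0$ by $M_0/(2+\log M_0)$.

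## 4 Conclusion

The transport constant of the optimal policy governs the global behavior of WPPG above an explicit step-size threshold, and it fails to do so below that threshold. At twice the threshold, the discount factor affects only the burn-in. Three questions remain open: the exact threshold for $\gamma\le1/2$, the logarithmic gap in Theorem 4(c), and the behavior of the splitting implementation.

## References

Brown, L. D. and Purves, R. Measurable selections of extrema. *Ann. Statist.*, 1973.

Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. Fast global convergence of natural policy gradient methods with entropy regularization. *Oper. Res.*, 2022.

Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

Dugar, A. and Liang, J. Dual convergence analysis of Wasserstein variational schemes via hypercontractivity. arXiv:2612.17706, 2026.

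Holley, R. and Stroock, D. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.

Johnson, E., Pike-Burke, C., and Rebeschini, P. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*, 2023.

Jordan, R., Kinderlehrer, D., and Otto, F. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 1998.

Lan, G. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. *Math. Program.*, 2023.

Lascu, R.-A., Majka, M. B., Šiška, D., and Szpruch, Ł. Linear convergence of proximal descent schemes on the Wasserstein space. arXiv:2411.15067, 2024.

Liu, J., Li, W., and Wei, K. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

Otto, F. and Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

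Pfau, D. et al. Wasserstein policy optimization. *ICML*, 2025.

Santambrogio, F. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

Šiška, D. and Zhang, Y. A note on convergence of Wasserstein policy optimization. arXiv:2605.22622, 2026.

Song, J., He, N., Ding, L., and Zhao, C. Provably convergent policy optimization via metric-aware trust region methods. *TMLR*, 2023.

Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

Todorov, E. Linearly-solvable Markov decision problems. *NeurIPS*, 2006.

Zhang, R., Chen, C., Li, C., and Carin, L. Policy optimization as Wasserstein gradient flows. *ICML*, 2018.

Zhu, Z., Zhang, S., Gao, R., and Li, S. Wasserstein proximal policy gradient. arXiv:2603.02576, 2026a.

Zhu, Z., Gao, R., and Li, S. Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning. arXiv:2605.26078, 2026b.

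## A Theoretical Derivations and Proofs

Put $t=\eta\tau$ and $f_k=\gamma PE_k=(Q^\star-Q^{\pi_k})/\tau$. Within one step we drop the index $k$ and mark the index $k+1$ by a superscript $+$. Thus $0\le f\le\gamma M$. Let $\xi=(\widehat Q_k-Q^{\pi_k})/\tau$, which is zero for an exact critic. By Section 2.2, the update minimizes
$$\Phi(q)=\mathrm{KL}(q\|\pi^\star)+\langle f-\xi,q\rangle+\frac1{2t}W_2^2(q,\pi).$$
Identity (2) reads $E=\mathrm{KL}(\pi\|\pi^\star)+\langle f,\pi\rangle$, so $\Phi(\pi)=E-\langle\xi,\pi\rangle$.

We use the Donsker–Varadhan inequality $\langle g,p\rangle\le\mathrm{KL}(p\|q)+\log\langle e^g,q\rangle$ for bounded $g$.

### A.1 Technical Lemmas

The first lemma is the proximal inequality of Zhu et al. (2026a). We prove it by the mixture argument of Csiszár (1975), which works on any of our action spaces.

**Lemma 1.** The minimizer $\pi^+$ exists, is unique, and is a policy satisfying the conditions on $\pi_0$ in Assumption 1. For every law $p$,
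$$\Phi(\pi^+)+\mathrm{KL}(p\|\pi^+)\le\Phi(p).\tag{4}$$

*Proof.* Up to a constant, the first two terms of $\Phi$ form the relative entropy with respect to a bounded tilt of $\pi^\star$. This is strictly convex and has weakly compact sublevel sets. The last term is convex under mixtures and weakly lower semicontinuous. Since $\Phi(\pi)<\infty$, there is a unique minimizer.

The set $\{(s,q):\Phi(q)\le\Phi(\pi)\}$ is Borel with compact sections, and $\Phi$ is Borel in $(s,q)$ and lower semicontinuous in $q$. Hence the minimizer is Borel in $s$ (Brown and Purves, 1973, Corollary 1). The inequality $\Phi(\pi^+)\le\Phi(\pi)$ gives $W_2(\pi^+,\pi)<\infty$ and $\mathrm{KL}(\pi^+\|\pi^\star)\le M+2\|\xi\|_\infty$. As $\log(d\pi^\star/d\mathfrak m)$ is bounded, the conditions of Assumption 1 persist.

Let $\Phi(p)<\infty$ and $q_\sigma=(1-\sigma)\pi^++\sigma p$ with $0<\sigma<1$. We have
$$(1-\sigma)\mathrm{KL}(\pi^+\|\pi^\star)+\sigma\mathrm{KL}(p\|\pi^\star)=\mathrm{KL}(q_\sigma\|\pi^\star)+(1-\sigma)\mathrm{KL}(\pi^+\|q_\sigma)+\sigma\mathrm{KL}(p\|q_\sigma).$$
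Convexity of the other terms then gives
$$\Phi(\pi^+)\le\Phi(q_\sigma)\le(1-\sigma)\Phi(\pi^+)+\sigma\Phi(p)-\sigma\mathrm{KL}(p\|q_\sigma).$$
Rearrange, divide by $\sigma$, and let $\sigma\to0$ using lower semicontinuity of KL. ∎

Define the following functions of the state:
$$G=\mathrm{KL}(\pi^+\|\pi^\star),\qquad K=\mathrm{KL}(\pi^\star\|\pi^+),\qquad I=E-G-\langle f,\pi^+\rangle,$$
$$\delta=W_2(\pi^+,\pi),\qquad w=W_2(\pi^+,\pi^\star).$$
The functions $G$ and $I$ are bounded, and $K$ is finite by (4). The resolvent $\mathcal R=\sum_{n\ge0}(\gamma P^{\pi^+})^n$ preserves order, and $\mathcal Rv\ge v$ for $v\ge0$. By (2) and $\langle f,\pi^+\rangle=\gamma P^{\pi^+}E$,
$$\mathcal RG=E^+,\qquad\mathcal RI=E-E^+.\tag{5}$$

We have $\Phi(\pi^+)=E-I-\langle\xi,\pi^+\rangle+\delta^2/(2t)$. Taking $p=\pi$ and $p=\pi^\star$ in (4) gives
$$\frac{\delta^2}{2t}+\mathrm{KL}(\pi\|\pi^+)\le I+\langle\xi,\pi^+-\pi\rangle,\tag{6}$$
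$$E\le\langle f,\pi^\star\rangle-K+I+\frac{W_2^2(\pi,\pi^\star)-\delta^2}{2t}+\langle\xi,\pi^+-\pi^\star\rangle .\tag{7}$$
For every $\kappa>1$, the triangle inequality and Young's inequality give
$$W_2^2(\pi,\pi^\star)-\delta^2\le w^2+2w\delta\le\frac\kappa{\kappa-1}w^2+(\kappa-1)\delta^2.\tag{8}$$
Finally,
$$\frac{w^2}{2t}\le\frac G{t\lambda_\star}\ \text{ under Assumption 2},\qquad\frac{w^2}{2t}\le\frac K{t\lambda}\ \text{ under Assumption 3}.\tag{9}$$

The next lemma is the main step. Exponentiating a value function is familiar from linearly solvable MDPs (Todorov, 2006). Here we exponentiate the gap, for an arbitrary transition kernel. For $0<\beta\le1$ let
$$\psi_\beta=\max\Big\{(1-\gamma)M,\ \frac M{1+M/\beta}\Big\}\ \ge\ \frac{\beta M}H .$$

**Lemma 2 (Change of measure).** Let $\kappa\ge1$ and $c,c_0\ge0$ be constants. Suppose that $N=\kappa I+cG+c_0$ is nonnegative and that
$$E\le\langle f,\pi^\star\rangle-\beta K+N.\tag{10}$$
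Then
$$\psi_\beta\le\kappa(M-M^+)+cM^++\frac{c_0}{1-\gamma}.$$

*Proof.* By (10) and the Donsker–Varadhan inequality, $\langle e^{f/\beta},\pi^+\rangle\ge e^{(E-N)/\beta}$. Put $v=e^{E/\beta}-1$. The function $x\mapsto e^{x/\beta}-1$ is convex and vanishes at $0$, so Jensen's inequality gives $e^{f/\beta}\le1+\gamma Pv$. Therefore
$$1+\gamma P^{\pi^+}v\ \ge\ e^{E/\beta}(1-N/\beta)\ \ge\ 1+v-e^{M/\beta}N/\beta .$$
That is, $(\mathrm{Id}-\gamma P^{\pi^+})v\le e^{M/\beta}N/\beta$. Apply $\mathcal R$ and use $e^x\ge1+x$ twice:
$$\mathcal RN\ \ge\ \beta\big(e^{(E-M)/\beta}-e^{-M/\beta}\big)\ \ge\ E-M+\beta(1-e^{-M/\beta})\ \ge\ E-M+\frac M{1+M/\beta}.$$
Inequality (10) also gives $\mathcal RN\ge N\ge E-\gamma M$. Hence $\mathcal RN\ge E-M+\psi_\beta$.

By (5), $\mathcal RN=\kappa(E-E^+)+cE^++c_0/(1-\gamma)$. Since $(\kappa-1)E\le(\kappa-1)M$, we obtain
$$(\kappa-c)E^+\le\kappa M-\psi_\beta+\frac{c_0}{1-\gamma}.$$
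The right side is a nonnegative constant. So the inequality also holds with $M^+$ in place of $E^+$, whatever the sign of $\kappa-c$. ∎

**Lemma 3 (Iteration count).** Let $0<c\le1$. Suppose that $M_{k+1}\le(1-c/H_k)M_k$ whenever $M_k>1$. Then $M_k\le1$ for some $k\le\lceil\frac3{c(1-\gamma)}\log(1+(1-\gamma)M_0)\rceil$.

*Proof.* Let $y_k=1+(1-\gamma)M_k$. If $M_k>1$, then $M_k/H_k\ge\max\{(1-\gamma)M_k,\frac12\}\ge y_k/3$. Hence $y_{k+1}\le e^{-c(1-\gamma)/3}y_k$. If this held for the stated number of steps, we would reach $y_k\le1$, that is, $M_k=0$. ∎

The last lemma is needed only for Theorems 2 and 4. It records the standard optimality condition and maximum principle for Wasserstein proximal steps (see Santambrogio, 2015, Chapter 7).

**Lemma 4.** Let $\mathfrak m$ be uniform on a convex body $\mathcal A\subset\mathbb R^d$, let the critic be exact, and fix a state.

(i) We have $\pi_{k+1}=u_ke^{-f_k}\pi^\star$ with $\log u_k$ Lipschitz, and $\int|\nabla\log u_k|^2d\pi_{k+1}=\delta^2/t^2$.

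(ii) If $\Gamma$ is an optimal coupling of $(\pi_{k+1},\pi_k)$, then $u_k(x)\le u_k(z)e^{-|x-z|^2/(2t)}$ for all $(x,z)\in\operatorname{supp}\Gamma$.

(iii) If $\pi_0\le Ce^{-f_0}\pi^\star$, then $u_k\le C$ on $\mathcal A$ for all $k$.

*Proof.* By Kantorovich duality, $W_2^2(q,\pi_k)/(2t)$ is the maximum of $\langle\varphi,q\rangle+\langle\chi,\pi_k\rangle$ over pairs with $\varphi(x)+\chi(z)\le|x-z|^2/(2t)$. One may restrict to pairs with fixed bounds on their sup norms and Lipschitz constants. These form a compact convex set.

Sion's minimax theorem therefore yields a pair $(\varphi,\chi)$ that is optimal for $q=\pi_{k+1}$ and for which $\pi_{k+1}$ minimizes $\mathrm{KL}(q\|\pi^\star)+\langle f_k+\varphi,q\rangle$. So $u_k$ is a multiple of $e^{-\varphi}$. The dual constraint is tight on $\operatorname{supp}\Gamma$, which gives
$$\varphi(y)-\varphi(x)\le\frac{|y-z|^2-|x-z|^2}{2t}\qquad\text{for }(x,z)\in\operatorname{supp}\Gamma,\ y\in\mathcal A .$$
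At interior points of differentiability this forces $\nabla\varphi(x)=(x-z)/t$. Such points have full $\pi_{k+1}$-measure, which proves (i). Taking $y=z$ proves (ii).

For (iii), suppose $\pi_k\le Ce^{-f_k}\pi^\star$ and let $U=\{u_k>C\}$. By (ii), $x\in U$ implies $z\in U$ on $\operatorname{supp}\Gamma$. Thus
$$\int_Uu_ke^{-f_k}d\pi^\star=\pi_{k+1}(U)\le\pi_k(U)\le C\int_Ue^{-f_k}d\pi^\star .$$
So the relatively open set $U$ is null, and hence empty. By (6), $I\ge0$, so (5) gives $f_{k+1}\le f_k$. Therefore $\pi_{k+1}\le Ce^{-f_{k+1}}\pi^\star$, and the induction continues. ∎

### A.2 Exact value function case

**Proof of Theorem 1.** With $\xi=0$, (6) gives $I\ge\delta^2/(2t)\ge0$. By (5), $E-E^+\ge I\ge0$. Combining (7) and (8), for every $\kappa>1$,
$$E\le\langle f,\pi^\star\rangle-K+\kappa I+\frac\kappa{\kappa-1}\cdot\frac{w^2}{2t}.\tag{11}$$

*Part (a).* By (9), Lemma 2 applies with $\beta=1$, $c=\kappa/((\kappa-1)h)$ and $c_0=0$. It gives
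$$\frac MH\le\kappa(M-M^+)+\frac\kappa{\kappa-1}\cdot\frac{M^+}h .$$
For $X,Y\ge0$, the infimum of $\kappa X+\frac\kappa{\kappa-1}Y$ over $\kappa>1$ is $(\sqrt X+\sqrt Y)^2$. This proves (3). Bounding $M^+$ by $M$ in the last term of (3) proves (a).

*Part (b).* Take $\beta=1-h^{-1/2}$ and $\kappa=1/\beta$, so that $\kappa/(\kappa-1)=h^{1/2}$. By (9), the last term of (11) is at most $h^{-1/2}K$. Lemma 2 with $c=c_0=0$ gives $\beta M/H\le(M-M^+)/\beta$, which is the claimed recursion.

It follows that $\mathrm{KL}(\pi_k\|\pi^\star)\le M_k\to0$, so $\pi_k\to\pi^\star$ in total variation at each state. Let $q=g\pi^\star$ be a law with $g$ bounded. The laws $q_k=g\pi_k/\langle g,\pi_k\rangle$ converge to $q$, and $\mathrm{KL}(q_k\|\pi_k)\to\mathrm{KL}(q\|\pi^\star)$ because $g$ and $g\log g$ are bounded. Lower semicontinuity of $W_2$ gives $W_2^2(q,\pi^\star)\le\frac2\lambda\mathrm{KL}(q\|\pi^\star)$. Truncating and renormalizing $g$ extends this to all $q$.

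*Part (c).* We may assume $M_0>0$. Let $D_k=\frac\lambda2W_2^2(\pi_k,\pi^\star)$. By (b), $D_k\le E_k$. In (7) use $E^+\le E-I$, $K\ge D_{k+1}$ and $1/(t\lambda)\le\gamma$ to obtain
$$E_{k+1}+D_{k+1}\le\gamma P^{\pi^\star}E_k+\gamma D_k .$$
This is a pointwise form of the recursion of Zhu et al. (2026a). Multiply by $\gamma^{-(k+1)/2}$ and sum over $0\le k<n$. For $S=\sum_{k=0}^n\gamma^{-k/2}E_k$ this yields $S\le E_0+D_0+\sqrt\gamma P^{\pi^\star}S$. Hence $\|S\|_\infty\le2M_0/(1-\sqrt\gamma)$.

Monotonicity gives $S\ge E_n(\gamma^{-n/2}-1)/(1-\sqrt\gamma)$. So $M_n\le2M_0/(\gamma^{-n/2}-1)$, and in particular $M_{k_0}\le1/12$.

Both bounds in (9) hold with $t\lambda_\star=t\lambda\ge1$. For $\kappa=5$, the last term of (11) is therefore at most $\frac34K+\frac12G$. Lemma 2 with $\beta=\frac14$ and $c=\frac12$ gives
$$\frac M{1+4M}\le5M-\frac92M^+ .$$
For $M\le1/12$ the left side is at least $\frac34M$, so $M^+\le\frac{17}{18}M$.

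*Complexity.* Under either stated condition, $M_{k+1}\le(1-c/H_k)M_k$ with $c=(1-2^{-1/2})^2$. Lemma 3 bounds the time to reach $M_k\le1$. From then on $H_k\le2$, so each step multiplies the gap by at most $1-c/2$. ∎

**Proof of Theorem 2.** Write the Gibbs law in the statement as $p=e^{m-f}\pi^\star$, where $m=-\log\langle e^{-f},\pi^\star\rangle\in[0,\gamma M]$. Then
$$b:=\mathrm{KL}(\pi\|p)=E-m,\qquad b':=\mathrm{KL}(\pi^+\|p)=b-I .$$
By Lemma 4(i), the log-Sobolev inequality and (6), $b'\le\delta^2/(2\alpha_kt^2)\le I/(t\alpha_k)$. Hence $b+b'\le\kappa I$ with $\kappa=1+2/(t\alpha_k)$.

On $[0,M]$ define
$$\phi(x)=-\log\frac{2e^M-e^x}{2e^M-1}.$$
This function is convex, with $\phi(0)=0$ and $0<\phi'\le1$. Since $e^{-\phi(x)}$ is affine in $e^x$ and $\langle e^f,p\rangle=e^m$, we have $\langle e^{-\phi(f)},p\rangle=e^{-\phi(m)}$. The Jensen and Donsker–Varadhan inequalities give
$$\gamma P^{\pi^+}\phi(E)\ge\langle\phi(f),\pi^+\rangle\ge\phi(m)-b'\ge\phi(E)-b-b'\ge\phi(E)-\kappa I .$$
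Applying $\mathcal R$ yields $\kappa(E-E^+)\ge\phi(E)\ge E-M+\phi(M)$. Here
$$\phi(M)=\log(2-e^{-M})\ge(1-e^{-M})\log2\ge\frac23\cdot\frac M{1+M}.$$
We also have $\kappa(E-E^+)\ge\kappa I\ge b\ge E-\gamma M$. Together these give $\kappa E^+\le(\kappa-1)E+M-\frac{2M}{3H}$. Taking suprema proves the recursion.

By the Holley–Stroock bound we may take $\alpha_k=\alpha_\star e^{-M_k}$. While $M_k\in(j,j+1]$ for an integer $j\ge1$, each step lowers $M_k$ by at least $1/(3+6e^{j+1}/h)$. So at most $4+6e^{j+1}/h$ steps start in this interval. The sum over $j<M_0$ is $O(M_0+e^{M_0}/h)$. Once $M_k\le1$, the contraction factor is at most $1-1/(3+6e/h)$. ∎

### A.3 Inexact value function case

**Proof of Theorem 3.** Put $\bar\epsilon=\epsilon/\tau$ and $\omega=\bar\epsilon^2/(1-\gamma)\le1/32$. By Pinsker's inequality, for every $\sigma>0$,
$$|\langle\xi,p-q\rangle|\le\bar\epsilon\sqrt{2\mathrm{KL}(p\|q)}\le\sigma\mathrm{KL}(p\|q)+\frac{\bar\epsilon^2}{2\sigma}.$$
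With $\sigma=1$, (6) gives $0\le\delta^2/(2t)\le I+\bar\epsilon^2/2$. With $\sigma=\frac12$ and $\kappa=2$, (7) and (8) then give
$$E\le\langle f,\pi^\star\rangle-\frac K2+\Big(2I+\frac32\bar\epsilon^2\Big)+\frac{w^2}t .$$
The term in parentheses is nonnegative. We apply Lemma 2 with $\kappa=2$ and $c_0=\frac32\bar\epsilon^2$.

- Under Assumption 2 with $t\lambda_\star\ge8H$, take $\beta=\frac12$ and $c=1/(4H)$.
- Under Assumption 3 with $t\lambda\ge8$, take $\beta=\frac14$ and $c=0$.

Both cases give $(2-c)(M^+-M)\le-\frac M{4H}+\frac32\omega$. Since $\frac74\le2-c\le2$,
$$M^+\le M-\frac M{8H}+\omega .$$
If $M>1$, then $M/H\ge\frac12$, so $M^+\le(1-\frac1{16H})M$. If $M\le1$, then $M^+\le\frac{15}{16}M+\omega\le1$.

By induction, $M_k\le\max\{M_0,1\}$ and $H_k\le2H_0$, so the condition $t\lambda_\star\ge8H_k$ of the first case persists. Lemma 3 gives $M_{k_1}\le1$, and then $M_{k_1+j}\le(15/16)^j+16\omega$. ∎

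### A.4 Lower bounds

**Proof of Theorem 4.** All three instances have the same form. The reference $\mathfrak m$ is uniform on an interval, $\nu$ is a law with a positive continuous density, and $r(s,a)=\tau\log\frac{d\nu}{d\mathfrak m}(a)$. Then $V^\star=0$ and $\pi^\star=\nu$, whatever the transitions. State $0$ is absorbing and $\pi_0(\cdot|0)=\nu$, so $E_k(0)=0$ for all $k$ by monotonicity. We use the data-processing bound
$$\mathrm{KL}(q\|\nu)\ge q(B)\log\frac1{\nu(B)}-\log2 .\tag{12}$$

*Step 1: the two-state instance.* Let $L=R+1$, $\mathcal A=[0,L]$, $B=[R,L]$ and $\nu(dx)\propto e^{-x}dx$. At state $1$, actions in $B$ lead to state $0$, and all other actions return to state $1$. Let $\pi_0(\cdot|1)=\nu(\cdot|B)$. Then
$$M_0=-\log\nu(B)\in[R,R+\tfrac12].$$
By continuity in $R$, any $M_0\ge30$ can be obtained. The density of $\nu$ is at most $2e^{-x}$, and $\nu([x,L])\le e^{-x}$.

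*Step 2: its transport constant.* Talagrand (1996, Theorem 1.2) proved the following for the law $\mu(dx)=\frac12e^{-|x|}dx$ and any $\sigma\in(0,1)$. Every law $q$ has a coupling $(X,Y)$ with $\mu$ such that
$$\mathbb E\,c_\sigma(|X-Y|)\le\mathrm{KL}(q\|\mu),\qquad c_\sigma(x)=\frac{1-\sigma}\sigma\big(\sigma x-1+e^{-\sigma x}\big).$$
The 1-Lipschitz map $T(x)=-\log(e^{-L}+(1-e^{-L})e^{-|x|})$ pushes $\mu$ to $\nu$. A law $g\nu$ is the image of $(g\circ T)\mu$, which has the same relative entropy. Since $c_\sigma$ is increasing, the inequality passes to $\nu$.

For $y\ge0$ we have $y-1+e^{-y}\ge y^2/(2+y)$. So $c_\sigma(x)\ge\sigma(1-\sigma)x^2/(2+\sigma L)$ on $[0,L]$. With $\sigma=L^{-1/2}$, Assumption 2 holds for
$$\lambda_\star=\frac2L\cdot\frac{\sqrt L-1}{\sqrt L+2}.$$
Thus $\lambda_\star\ge1/L$ for $L\ge16$, and $R\lambda_\star\to2$ as $R\to\infty$.

*Step 3: mass leaves $B$ slowly.* We work at state $1$, where $f_k=\gamma M_k\mathbf 1_{[0,R)}$. Fix $\zeta\in(0,\frac14]$ and define
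$$\ell_k=\int_{[0,R)}\Big(\frac{d\pi_k}{d\nu}-\zeta\Big)_+d\nu,\qquad\Lambda=(1+4\zeta)(1-\gamma)M_0+\log4,$$
$$F(x)=\exp\Big(\Lambda-\frac{(R-x)^2}{2t}\Big),\qquad\Omega=\int_{[0,R)}F\,\mathbf 1_{\{F>\zeta\}}\,d\nu .$$
We claim that $\ell_k\le\zeta$ implies $\ell_{k+1}\le\ell_k+\Omega$.

Suppose $\ell_k\le\zeta$. Then $p_k:=\pi_k(B)\ge1-2\zeta\ge\frac12$. By (2) and (12),
$$M_k=\frac{\mathrm{KL}(\pi_k\|\nu)}{p_k+(1-\gamma)(1-p_k)}\ge\frac{M_0-\log4}{1+4\zeta(1-\gamma)}\ge\big(1-4\zeta(1-\gamma)\big)M_0-\log4 .\tag{13}$$
In particular, $M_0-\gamma M_k\le\Lambda$.

On $[0,R)$, the density of $\pi_{k+1}$ with respect to $\nu$ is $\rho=e^{-\gamma M_k}u_k$. Lemma 4(iii) gives $u_k\le e^{M_0}$. Let $U=\{x\in[0,R):\rho(x)>\zeta\}$, and take $(x,z)\in\operatorname{supp}\Gamma$ with $x\in U$. Lemma 4(ii) leaves two cases.

- If $z\notin B$, then $\rho(z)\ge\rho(x)$, so $z\in U$.
- If $z\in B$, then $\zeta<\rho(x)\le F(x)$.

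Pairs of the first kind have mass at most $\pi_k(U)\le\ell_k+\zeta\nu(U)$. Pairs of the second kind have mass at most $\int_{\{\zeta<\rho\le F\}}\rho\,d\nu\le\Omega$. Since $\ell_{k+1}=\pi_{k+1}(U)-\zeta\nu(U)$, the claim follows.

As $\ell_0=0$, we conclude that (13) holds for every $k$ with $k\Omega\le\zeta$.

*Part (a).* Choose $\theta$ with $1-\gamma<\theta<\min\{1/h,\frac12\}$. Then choose $\zeta\le\frac14$ with $(1+4\zeta)(1-\gamma)<\theta$. For large $R$, Step 2 and $t\lambda_\star\le h$ give $1/(2t)\ge\theta/R$. Hence, for $x\in[0,R]$,
$$x+\frac{(R-x)^2}{2t}\ge\theta R+(1-2\theta)x\ge\theta R .$$
So $\Omega\le2Re^{\Lambda-\theta R}$. Let $c=\frac12[\theta-(1+4\zeta)(1-\gamma)]>0$. For large $M_0$ we have $\Omega\le\zeta e^{-cM_0}$. Thus, for $k\le e^{cM_0}$, (13) gives $M_k\ge\gamma M_0-\log4\ge M_0/2$.

*Part (b).* Take $\zeta=\frac14$. We have $30\le M_0\le L$ and $t\le LH_0/50$. If $F(x)>\frac14$, then
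$$(R-x)^2<2t\big(2(1-\gamma)M_0+\log16\big)\le\frac L{25}\big(2M_0+(1+M_0)\log16\big)\le\frac{L^2}5 .$$
This forces $x>L-1-L/\sqrt5\ge L/2$. Hence
$$\Omega\le e^{\Lambda-L/2}\le4e^{-0.3M_0}\le\tfrac14e^{-M_0/5}.$$
For $k\le e^{M_0/5}$, (13) gives $M_k\ge0.9M_0-\log4\ge M_0/2$.

*Part (c).* We use a chain, as in the lower bound for policy mirror descent of Johnson et al. (2023). Let $\nu$ be uniform on $[0,1]$. It satisfies a $T_2$ inequality, being a Lipschitz image of a Gaussian. Put
$$J=2+\log M_0,\qquad g_1=M_0,\qquad g_{i+1}=\gamma g_i-J,$$
and let $n$ be the last index with $g_n>0$. At state $i\in\{1,\dots,n\}$, actions in $B_i=[0,e^{-g_i}]$ lead to state $0$, and the others lead to state $i-1$. Let $\pi_0(\cdot|i)=\nu(\cdot|B_i)$. Then $E_0(i)=g_i$, so the initial gap is $M_0$.

We show by induction that $E_k(k+1)\ge g_{k+1}-2$ for $k<n$. This is clear for $k=0$. Suppose it holds for $k$, and let $i=k+2\le n$. Lemma 4(iii) with $C=e^{g_i}$ gives
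$$\pi_{k+1}(B_i^c|i)\le e^{g_i-\gamma E_k(i-1)}\le e^{2-J}=1/M_0 .$$
By (2) and (12), $E_{k+1}(i)\ge(1-1/M_0)g_i-\log2\ge g_i-2$, which completes the induction.

Since $g_{k+1}\le0$ for $k\ge n$, we have for all $k$
$$M_k\ge g_{k+1}-2=\gamma^k\Big(M_0+\frac J{1-\gamma}\Big)-\frac J{1-\gamma}-2 .$$
So $M_k\le1$ forces $\gamma^k\big(1+(1-\gamma)M_0/J\big)\le1+3(1-\gamma)/J\le\gamma^{-3/2}$. Taking logarithms proves (c). ∎
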